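# A SHORT PROOF OF THE LARGE SAMPLE THEORY FOR DATA-SPLIT k-NN ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sricharan, Raich and Hero gave a bias expansion, a variance expansion and a central limit theorem for the data-split k-nearest neighbor (k-NN) estimator of Shannon entropy. We give an elementary proof that never computes the joint law of two neighbor distances. The density is positive and continuous on a compact smooth d-dimensional manifold without boundary. There are M reference points and N evaluation points, with k → ∞ and k/M → 0. The central limit theorem also assumes a nonconstant density, N → ∞ and N = O(M). The bias expansion assumes d continuous derivatives. The original statements need some corrections: we show in particular that the central limit theorem needs a restriction on N, and that the bias coefficients in general depend on k when d ≥ 3.

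**Index Terms**— Entropy estimation, k-NN density estimation, plug-in estimation, central limit theorem, order statistics

## 1. INTRODUCTION

A fusion algorithm that thresholds an estimated entropy needs to know the distribution of that estimate. For this purpose Sricharan, Raich and Hero [1, Theorems 3.1–3.3] describe the bias, variance and limit law of a data-split k-NN estimator, referring to their report [2] for the proofs.

The difficulty is that all terms of the estimator share one reference sample. Each term has a fluctuation of variance about $1/k$ and interacts with a fraction of order $k/M$ of the others. This suggests a contribution of order $1/M$ to the variance. The theory requires that contribution to be $o(1/M)$.

We obtain this cancellation by adding to each term the normalized number of reference points in a ball of probability about $k/M$. The count cancels the leading fluctuation of the term, and its own average over the center of the ball is nearly constant. A short variance inequality for local functions controls the remainder. The central limit theorem then reduces to the classical one for independent variables.

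Section 2 reviews earlier work and states the results, and Section 3 proves them. Section 4 compares them with the statements printed in [1]. Section 5 concludes.

## 2. ENTROPY ESTIMATION

The analysis in [2] expands the plug-in functional in a Taylor series, estimates moments and covariances of the density estimates, and extends a limit theorem for exchangeable variables. Berrett, Samworth and Yuan [3] approximate the unsplit estimator by an oracle average when $k/\log^5 n\to\infty$, where $n$ is the sample size. They study the joint law of two neighbor distances through a normal approximation to the multinomial distribution. Berrett and Samworth [4] treat two-sample functionals with polynomially growing $k$. Both papers allow unbounded supports, which we do not consider. Normal limits have also been obtained by stabilization methods [5, 6]. The short Efron–Stein arguments of [7, 8] bound the order of the variance without identifying its constant.

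Our ingredients have well-known antecedents. Approximating an order statistic by a count is due to Bahadur [9]. Duttweiler [10] found the mean square error of that approximation, and our derivation uses the projection of an order statistic, as in Stigler [11]. Moore and Yackel [12] compared k-NN and fixed-bandwidth density estimates. Lemma 3.1 uses the martingale decomposition behind the Efron–Stein inequality [13], and is akin to the variance drop lemma [14] and to bounds for read-k families [15]. The bias calculation follows the usual route [3, 16]. Our contribution is to combine these tools so that one-point calculations suffice. Everything needed is proved below.

### 2.1. Preliminaries

**Notation.** Random variables are set in bold. We write $\mathbb E$, $\mathbb V$, $\sigma$ and $\mathbb B$ for expectation, variance, standard deviation and bias, and $\|\cdot\|_2$ for the $L^2$ norm. The digamma function is $\psi$, and $\omega$ is the volume of the unit ball of $\mathbb R^d$.

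Let $\mathcal S\subset\mathbb R^D$ be a compact $C^\infty$ submanifold of dimension $d$ without boundary, with volume measure $\mu$. Let $f$ be a positive continuous probability density on $\mathcal S$, and put $dP=f\,d\mu$. The set of points of $\mathcal S$ within Euclidean distance $r$ of $x$ is the closed ball $B(x,r)$. Its volume $V_x(r)$ may be taken to be either $\mu(B(x,r))$ or $\omega r^d$. The proofs cover both conventions.

These assumptions hold throughout, and all limits are taken as
$$k\to\infty,\qquad k/M\to0 .$$
This includes the choice $k=\Theta(\log M)$ of [1]. Constants $C$ depend only on $\mathcal S$ and $f$, and all estimates are uniform in $x\in\mathcal S$.

### 2.2. Plug-in estimators

Let the evaluation points $\mathbf X_1,\dots,\mathbf X_N$ and the reference points $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_M)$ be independent with law $P$. Let $\mathbf r_k(x)$ be the distance from $x$ to its $k$-th nearest reference point. The estimator of $H(f)=-\int\log f\,dP$ is
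$$\tilde{\mathbf H}=\frac1N\sum_{i=1}^N\log\big(M\,V_{\mathbf X_i}(\mathbf r_k(\mathbf X_i))\big)-\psi(k).$$
It differs by a nonrandom constant from the plug-in estimator built on the density estimate $(k-1)/(MV_x(\mathbf r_k(x)))$. Put $v_1=\mathbb V[\log f(\mathbf X_1)]$.

### 2.3. Main results and consequences

#### 2.3.1. Bias and variance

**Theorem 2.1.** *If $f$ has $d$ continuous derivatives, there are constants $c_i$, independent of $k,M,N$, such that*
$$\mathbb B(\tilde{\mathbf H})=\sum_{i=2}^d c_i\,\theta_{k,i}\Big(\frac kM\Big)^{i/d}+o\Big(\frac kM\Big),\qquad \theta_{k,i}=\frac{\Gamma(k+i/d)}{\Gamma(k)\,k^{i/d}}=1+O(1/k).$$

**Theorem 2.2.** *With no restriction on $N$,*
$$\mathbb V[\tilde{\mathbf H}]=\frac{v_1}{N}+o\Big(\frac1M+\frac1N\Big).$$

#### 2.3.2. Central limit theorem

**Theorem 2.3.** *Suppose that $f$ is nonconstant, so that $v_1>0$, and that $N\to\infty$. If $N=O(M)$, then for every real $\alpha$,*
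$$Pr\left(\frac{\tilde{\mathbf H}-\mathbb E[\tilde{\mathbf H}]}{\sqrt{v_1/N}}\le\alpha\right)\to Pr(\mathbf Z\le\alpha),$$
*where $\mathbf Z$ is standard normal, and $v_1/N$ may be replaced by $\mathbb V[\tilde{\mathbf H}]$. If $\mathbb E[\tilde{\mathbf H}]$ is replaced by $\mathbb E[\tilde{\mathbf H}\mid\mathbf Y]$, the displayed limit holds without the condition $N=O(M)$.*

When $d\le3$, $f\in C^d$, $k=\Theta(\log M)$ and $N=O(M)$, Theorem 2.1 makes the bias $o(N^{-1/2})$. The centering in Theorem 2.3 can then be $H(f)$ itself.

## 3. PROOFS

### 3.1. Small balls

By Taylor's formula, $|\exp_x v-x|^2=v^{T}A_x(v)v$, where $A_x$ is smooth and symmetric with $A_x(0)=I$. Hence $w=A_x(v)^{1/2}v$ is a chart in which the Euclidean distance to $x$ equals $|w|$. In this chart the volume element is $J_x(w)\,dw$, with $J_x$ smooth and $J_x(0)=1$. By compactness, the charts cover balls of a common radius and have uniform bounds on their derivatives.

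Write $f_x$ for $f$ in the chart, and $m_x(r)=P(B(x,r))$. For small $r$,
$$m_x(r)=\int_{|w|\le r}f_xJ_x\,dw,\qquad \mu(B(x,r))=\int_{|w|\le r}J_x\,dw. \tag{1}$$
Thus $m_x'(r)\sim f(x)\,d\omega r^{d-1}$ and $V_x'(r)\sim d\omega r^{d-1}$ as $r\to0$. For $0<u<1$ define
$$\rho_x(u)=\inf\{r:m_x(r)\ge u\},\qquad e_x(u)=\log\frac{f(x)V_x(\rho_x(u))}{u}.$$
As $u\to0$,
$$\rho_x(u)^d\sim\frac{u}{\omega f(x)},\qquad e_x(u)\to0,\qquad u\,e_x'(u)\to0. \tag{2}$$
The last limit holds because $1+ue_x'(u)=m_xV_x'/(m_x'V_x)$, evaluated at $\rho_x(u)$. Since $\mathcal S$ is compact, there are also constants $a,C$ such that, for all $r>0$ and $0<u<1$,
$$m_x(r)\le Cr^d,\quad V_x(2r)\le CV_x(r),\quad \rho_x(u)\le au^{1/d},\quad |e_x(u)|\le C. \tag{3}$$

### 3.2. Averages of local functions

Let $\mathbf F(x)$ be a measurable function of $x$ and $\mathbf Y$, with $\sup_x\|\mathbf F(x)\|_2<\infty$. Write $\bar{\mathbf F}=\int\mathbf F(x)\,dP(x)$. We say that $\mathbf F$ has *range $s$* if $\mathbf F(x)$ is unchanged whenever a reference point moves between two positions outside $B(x,s)$.

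**Lemma 3.1.** *If $\mathbf F$ has range $s$, then $\sigma(\bar{\mathbf F})\le Cs^{d/2}\sup_x\sigma(\mathbf F(x))$.*

*Proof.* Let $\boldsymbol\Phi$ be a square integrable function of $\mathbf Y$. Let $\delta_j\boldsymbol\Phi$ be the change in $\mathbb E[\boldsymbol\Phi\mid\mathbf Y_1,\dots,\mathbf Y_j]$ when $\mathbf Y_j$ is replaced by an independent copy $\mathbf Y_j'$. Orthogonality of martingale differences gives the identity
$$\mathbb V[\boldsymbol\Phi]=\frac12\sum_{j=1}^M\mathbb E(\delta_j\boldsymbol\Phi)^2. \tag{4}$$
Now $\delta_j\mathbf F(x)$ vanishes unless $x\in B(\mathbf Y_j,s)\cup B(\mathbf Y_j',s)$, a set of $P$-measure at most $Cs^d$. By Cauchy–Schwarz,
$$(\delta_j\bar{\mathbf F})^2\le Cs^d\int(\delta_j\mathbf F(x))^2\,dP(x).$$
Take expectations, sum over $j$, and apply (4) on both sides. ∎

### 3.3. The estimate at one point

Put $p=k/(M+1)$. Let $\mathbf U_1,\dots,\mathbf U_M$ be independent and uniform on $(0,1)$, and let $\mathbf U$ be the $k$-th smallest. Then $\mathbf U$ has the Beta$(k,M+1-k)$ law, with mean $p$ and variance $p(1-p)/(M+2)$. Set
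$$\mathbf z=\mathbf U/p,\qquad \mathbf n=\#\{j:\mathbf U_j\le p\}.$$

**Lemma 3.2.** *For $3\le k<M$,*
$$\mathbb E(\mathbf z-1)^2\le\frac1k,\qquad \mathbb E(\mathbf z-1)^4\le\frac C{k^2},\qquad \mathbb E\frac{(\mathbf z-1)^4}{\mathbf z^2}\le\frac C{k^2}, \tag{5}$$
$$\mathbb V\Big[\mathbf z+\frac{\mathbf n}{Mp}\Big]\le 2k^{-3/2}. \tag{6}$$

*Proof.* Write $\mathbf U=\mathbf G/(\mathbf G+\mathbf G')$, with independent gamma variables of shapes $k$ and $M+1-k$. The ratio is independent of the sum, so $\mathbf z=\mathbb E[\mathbf G/k\mid\mathbf U]$. The three functions of $\mathbf z$ in (5) are convex, the third being the square of the nonnegative convex function $z-2+1/z$. At $\mathbf G/k$ their means are
$$\frac1k,\qquad \frac{3k+6}{k^3},\qquad \frac{3k+2}{k(k-1)(k-2)}.$$
Jensen's inequality gives (5).

Let $\mathbf L$ and $\mathbf L'$ be the $(k-1)$-th and $k$-th smallest of $\mathbf U_2,\dots,\mathbf U_M$. Then
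$$\mathbf U=\mathbf L+\int_0^1 1\{\mathbf L<t\le\mathbf L'\}\,1\{\mathbf U_1>t\}\,dt .$$
Moreover, $M\,Pr(\mathbf L<t\le\mathbf L')=M\binom{M-1}{k-1}t^{k-1}(1-t)^{M-k}$ is the density of $\mathbf U$. Since $\mathrm{Cov}(1\{\mathbf U_1>t\},1\{\mathbf U_1\le p\})=tp-\min(t,p)$, symmetry gives
$$\mathrm{Cov}(\mathbf U,\mathbf n)=\mathbb E[\mathbf Up-\min(\mathbf U,p)]=-p(1-p)+\tfrac12\mathbb E|\mathbf U-p| .$$
Both $\mathbf U$ and $\mathbf n/M$ have variance at most $p(1-p)/M$. Hence $\mathbb V[\mathbf U+\mathbf n/M]\le\mathbb E|\mathbf U-p|/M$. Divide by $p^2$ and use (5) to obtain (6). ∎

Define the error of the log density estimate, and the count that will cancel it, by
$$\boldsymbol\eta(x)=\log\frac{f(x)V_x(\mathbf r_k(x))}{p},\qquad \boldsymbol\ell(x)=\frac{\#\{j:\mathbf Y_j\in B(x,\rho_x(p))\}}{Mp}.$$
For a fixed $x$, the quantile transform lets us represent the distances $|\mathbf Y_j-x|$ as $\rho_x(\mathbf U_j)$. The function $\rho_x$ is nondecreasing, and is strictly increasing near $p$ when $p$ is small. Therefore
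$$\mathbf r_k(x)=\rho_x(\mathbf U),\qquad \boldsymbol\eta(x)=\log\mathbf z+e_x(p\mathbf z),\qquad \boldsymbol\ell(x)=\frac{\mathbf n}{Mp}. \tag{7}$$
We use (7) for only one $x$ at a time.

**Lemma 3.3.** *Uniformly in $x$, $\|\boldsymbol\eta(x)\|_2\to0$ and $\sigma(\boldsymbol\eta(x)+\boldsymbol\ell(x))=o(k^{-1/2})$.*

*Proof.* For every $z>0$ we have $0\le z-1-\log z\le(z-1)^2/z$. For $1/2\le z\le2$, (2) gives $|e_x(pz)-e_x(p)|\le o(1)|z-1|$. For other $z<1/p$, this difference is bounded by (3), while $(z-1)^2/z\ge1/2$. Consequently
$$|\boldsymbol\eta(x)-e_x(p)-(\mathbf z-1)|\le o(1)\,|\mathbf z-1|+C\,\frac{(\mathbf z-1)^2}{\mathbf z},$$
where the $o(1)$ is nonrandom. By (5), the right side has $L^2$ norm $o(k^{-1/2})$. The first claim follows from (2) and (5), and the second from (6). ∎

### 3.4. The effect of the reference sample

**Proposition 3.4.** $\mathbb V[\bar{\boldsymbol\eta}]=o(1/M)$.

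*Proof.* We first average the count:
$$\bar{\boldsymbol\ell}=\frac1M\sum_{j=1}^Mh(\mathbf Y_j),\qquad h(y)=\frac1p\,P\{x:|x-y|\le\rho_x(p)\}.$$
By (2) and uniform continuity of $f$, we have $\rho_x(p)/\rho_y(p)\to1$ uniformly over $|x-y|\le ap^{1/d}$. So for each $\varepsilon\in(0,1)$, the set defining $h(y)$ eventually lies between the balls $B(y,(1\pm\varepsilon)\rho_y(p))$. These have probabilities asymptotic to $(1\pm\varepsilon)^dp$. Thus $h\to1$ uniformly, and $\sigma(\bar{\boldsymbol\ell})=o(M^{-1/2})$.

Next we split $\boldsymbol\eta$ by range. For $j\ge0$ put $s_j=2^ja(2p)^{1/d}$, and define $\boldsymbol\eta_j$ as $\boldsymbol\eta$ with $\min(\mathbf r_k,s_j)$ in place of $\mathbf r_k$. The difference $\mathbf D_j=\boldsymbol\eta_{j+1}-\boldsymbol\eta_j$ has range $s_{j+1}$ and is bounded by $C$, by (3). It vanishes unless $\mathbf r_k(x)>s_j$. By (3) and (7), that event forces $\mathbf z>2^{jd+1}$. Markov's inequality with the fourth moment in (5) gives
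$$\|\mathbf D_j(x)\|_2\le C\,4^{-jd}/k. \tag{8}$$
Now write
$$\boldsymbol\eta=(\boldsymbol\eta_0+\boldsymbol\ell)+\sum_{j\ge0}\mathbf D_j-\boldsymbol\ell .$$
The sum is finite because $\mathcal S$ is bounded. The first term has range $s_0$. Its standard deviation is $o(k^{-1/2})$, by Lemma 3.3 and (8). Lemma 3.1 and the triangle inequality yield
$$\sigma(\bar{\boldsymbol\eta})\le\sqrt p\;o(k^{-1/2})+C\sum_{j\ge0}\sqrt{2^{jd}p}\;\frac{4^{-jd}}k+\sigma(\bar{\boldsymbol\ell})=o(M^{-1/2}).\qquad∎$$

### 3.5. Variance and central limit theorem

*Proof of Theorems 2.2 and 2.3.* The definition of $\boldsymbol\eta$ gives
$$\mathbb E[\tilde{\mathbf H}\mid\mathbf Y]=H(f)+\log(Mp)-\psi(k)+\bar{\boldsymbol\eta}, \tag{9}$$
$$\tilde{\mathbf H}-\mathbb E[\tilde{\mathbf H}\mid\mathbf Y]=\frac1N\sum_{i=1}^N\big(-\log f(\mathbf X_i)-H(f)\big)+\frac1N\sum_{i=1}^N\big(\boldsymbol\eta(\mathbf X_i)-\bar{\boldsymbol\eta}\big). \tag{10}$$
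The first average in (10) has variance $v_1/N$. Given $\mathbf Y$, the terms of the second are independent and centered. Its mean square is therefore at most $N^{-1}\sup_x\|\boldsymbol\eta(x)\|_2^2=o(1/N)$.

Thus (10) has variance $(v_1+o(1))/N$. It is uncorrelated with (9), which has variance $o(1/M)$ by Proposition 3.4. This proves Theorem 2.2.

The classical central limit theorem and Slutsky's lemma show that (10), divided by $\sqrt{v_1/N}$, is asymptotically standard normal. This is the last assertion of Theorem 2.3. If $N=O(M)$, then $\sqrt N\,\sigma(\bar{\boldsymbol\eta})\to0$ and $N\,\mathbb V[\tilde{\mathbf H}]\to v_1$, which gives the other assertions. ∎

### 3.6. Bias

*Proof of Theorem 2.1.* Since $\mathbb E\log\mathbf U=\psi(k)-\psi(M+1)$, equations (7) and (9) give
$$\mathbb B(\tilde{\mathbf H})=\log M-\psi(M+1)+\int\mathbb E[e_x(\mathbf U)]\,dP(x).$$
Here $\log M-\psi(M+1)=O(1/M)=o(k/M)$.

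Expand the integrands in (1) to order $d$. Terms of odd degree integrate to zero. So each of $m_x(r)/(\omega f(x)r^d)$ and $V_x(r)/(\omega r^d)$ equals $1$ plus a polynomial in $r^2$ without constant term, up to an error $o(r^d)$. Invert the expansion of $u^{1/d}=m_x(r)^{1/d}$ and substitute in the logarithm of the quotient of these two ratios. This gives
$$e_x(u)=\sum_{i=2}^d\gamma_i(x)\,u^{i/d}+o(u),$$
with continuous coefficients $\gamma_i$.

Because $e_x$ is bounded, for each $\varepsilon>0$ the remainder is at most $\varepsilon u+C_\varepsilon u^2$ in absolute value on $(0,1)$. Since $\mathbb E\mathbf U=p$ and $\mathbb E\mathbf U^2\le2p^2$, its mean at $\mathbf U$ is $o(p)$. Finally,
$$\mathbb E\,\mathbf U^{i/d}=\frac{\Gamma(k+i/d)\,\Gamma(M+1)}{\Gamma(k)\,\Gamma(M+1+i/d)}=\theta_{k,i}\Big(\frac kM\Big)^{i/d}+O(1/M).$$
The theorem follows with $c_i=\int\gamma_i\,dP$. ∎

## 4. COMPARISON WITH THE PRINTED STATEMENTS

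This section is not used in the proofs. It explains each departure from the wording of [1].

### 4.1. Constants and normalization

Section 3.2 of [1] has $k-1$ as the argument of the digamma function, which would add $1/(k-1)$ to the bias. We use $k$, as do Section 4.1.2 of [1] and the report [2]. The choice does not affect Theorems 2.2 and 2.3.

The variance in [1] contains a term $v_2/M$, whose printed coefficient involves an undefined function $g$. The report identifies this coefficient as $\mathbb V[f(\mathbf X_1)g'(f(\mathbf X_1))]$. For Shannon entropy $g=-\log$, so $v_2=0$, in agreement with Theorem 2.2.

The denominator of the central limit theorem in [1] lacks the factor $N^{-1/2}$. Without that factor the ratio tends to zero.

### 4.2. A restriction on N is necessary

The report assumes that $N$ and $M$ are proportional [2, (A.0)], a case covered by Theorem 2.3. The statement in [1] omits this assumption. The following example shows that the limit with centering $\mathbb E[\tilde{\mathbf H}]$ and scale $\sqrt{v_1/N}$ fails for unrestricted $N$.

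Take the unit circle, $V_x(r)=2r$, and a nonconstant positive real analytic density. Up to a constant, $\bar{\boldsymbol\eta}$ equals $\int\log\mathbf r_k\,dP$. List the reference angles as $y_1<\dots<y_M<y_1+2\pi$, extended periodically. The $k$-th neighbor changes only at the interlacing points $(y_i+y_{i+k-1})/2$ and $(y_i+y_{i+k})/2$. For $2\le k<M$, the integral is therefore a finite sum of integrals of analytic functions between affine limits. So it is analytic on this convex set of angles.

For small $k/M$ the integral is not constant. Equally spaced points make it at most $\log(Ck/M)$. Contracting the points to a single point $y$ makes it tend to $\int\log|x-y|\,dP(x)\ge-C$. Level sets of a nonconstant analytic function are null, so $\bar{\boldsymbol\eta}$ has no atoms.

We can therefore choose $N=N(M)\ge M$ so large that
$$Pr\big(|\bar{\boldsymbol\eta}-\mathbb E\bar{\boldsymbol\eta}|\le N^{-1/4}\big)\le1/M .$$
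By (9) and (10), $\sqrt N\,|\tilde{\mathbf H}-\mathbb E\tilde{\mathbf H}|\to\infty$ in probability. We make no claim about normalization by the exact variance when $N/M$ is unbounded.

### 4.3. The gamma factors are necessary

The bias in [1] is printed without the factors $\theta_{k,i}$. For $d\le2$ this agrees with Theorem 2.1, since $\theta_{k,d}=1$.

Suppose instead that $d\ge3$, $c_2\ne0$ and $k=\Theta(\log M)$. An expansion with coefficients independent of $k$ would have leading coefficient $c_2$. Subtracting it from Theorem 2.1 would force $\theta_{k,2}-1=O((k/M)^{1/d})$. This is false, because $\theta_{k,2}-1\sim(2-d)/(d^2k)$.

The case $c_2\ne0$ occurs for the uniform law on the unit sphere with $V_x(r)=\omega r^d$. There, for $r\le2$,
$$\mu(B(x,r))=d\omega\int_0^rt^{d-1}(1-t^2/4)^{d/2-1}\,dt,$$
which gives $c_2>0$.

## 5. CONCLUSION

For positive continuous densities on compact manifolds without boundary, with $k\to\infty$ and $k/M\to0$, averaging the log density estimate against $P$ leaves a variance of only $o(1/M)$. We proved this from one uniform order statistic and one application of Cauchy–Schwarz to martingale differences. The variance expansion follows at once. So does the central limit theorem, for nonconstant $f$ with $N\to\infty$ and $N=O(M)$. For $f\in C^d$, the same order statistic gives the corrected bias expansion.

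## 6. REFERENCES

[1] K. Sricharan, R. Raich, and A. O. Hero III, "Performance-driven entropic information fusion."

[2] K. Sricharan, R. Raich, and A. O. Hero III, "Empirical estimation of entropy functionals with confidence," arXiv:1012.4188.

[3] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via k-nearest neighbour distances," *Ann. Statist.*, vol. 47, pp. 288–318, 2019.

[4] T. B. Berrett and R. J. Samworth, "Efficient two-sample functional estimation and the super-oracle phenomenon," arXiv:1904.09347.

[5] M. D. Penrose and J. E. Yukich, "Limit theory for point processes in manifolds," arXiv:1104.0914.

[6] Z. Shi, K. Balasubramanian, and W. Polonik, "A flexible approach for normal approximation of geometric and topological statistics," arXiv:2210.10744.

[7] S. Singh and B. Póczos, "Finite-sample analysis of fixed-k nearest neighbor density functional estimators," arXiv:1606.01554.

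[8] K. R. Moon, K. Sricharan, and A. O. Hero III, "Ensemble estimation of distributional functionals via k-nearest neighbors," arXiv:1707.03083.

[9] R. R. Bahadur, "A note on quantiles in large samples," *Ann. Math. Statist.*, vol. 37, pp. 577–580, 1966.

[10] D. L. Duttweiler, "The mean-square error of Bahadur's order-statistic approximation," *Ann. Statist.*, vol. 1, pp. 446–453, 1973.

[11] S. M. Stigler, "Linear functions of order statistics," *Ann. Math. Statist.*, vol. 40, pp. 770–788, 1969.

[12] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Ann. Statist.*, vol. 5, pp. 143–154, 1977.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Section 3.1.

[14] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inform. Theory*, vol. 53, pp. 2317–2329, 2007.

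[15] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-k families of functions," arXiv:1205.1478.

[16] E. Liitiäinen, A. Lendasse, and F. Corona, "A boundary corrected expansion of the moments of nearest neighbor distributions," *Random Structures and Algorithms*, vol. 37, pp. 223–247, 2010.
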